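# Short Proofs for Log-Eigenvalue Distance Functions and Their Optimal Combination in the K2P Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gronau, Moran and Yavneh showed that a substitution model may admit many additive distance functions, and that some of them are less noisy than others. Their theory has two central results. First, in a model of positive, invertible, simultaneously triangularizable stochastic matrices, each non-trivial eigenvalue yields a positive additive function. Second, for a single path in Kimura's two-parameter model, an explicit combination of these functions minimizes the normalized mean square error of the linearized distance estimate.

We give short, self-contained proofs of both results. The first proof subtracts a constant from all entries of the matrix, and uses neither Perron–Frobenius theory nor closure under products. The second identifies the numerator and denominator of the optimal ratio with two covariances at a single site, and uses neither differentiation nor matrix inversion.

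## 1 Introduction.

A distance based method reconstructs a phylogenetic tree from estimates of distances that add up along its paths. Gronau, Moran and Yavneh [5] obtain such distances by applying a *substitution rate (SR) function* to the substitution matrix of a path. They ask which SR functions a model has, and which of them is least sensitive to sampling noise. Their answers, numbered as in the version of March 23, 2009, are as follows.

- **(a)** In a unified (simultaneously triangularizable) model of positive invertible stochastic matrices, $-\ln|\lambda_t|$ is an SR function for each non-trivial eigenvalue $\lambda_t$ [5, Theorem 3.8].
- **(b)** For a path with given parameters $\alpha,\beta>0$ in Kimura's two-parameter (K2P) model [9], a closed formula gives the SR function with the least normalized mean square error after linearization [5, Lemma 5.1].

Statement (a) is the only one that [5] calls a theorem, and (b) is the optimality result of its title. We prove both at full strength, using no result of [5].

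The original proof of (a) combines Perron–Frobenius theory, an argument by contradiction that locates the eigenvalue $1$, and determinants on a chain of invariant subspaces. We replace these by one observation: subtracting a constant from every entry of a stochastic matrix lowers its row sums and preserves its non-trivial eigenvalues. The original proof of (b) passes a $16\times16$ covariance matrix through four linear maps, and then differentiates a rational function and studies the sign of the derivative. We replace this by three identities at a single site and one application of Pythagoras' theorem.

The tools have well-known precedents. The subtraction is a special case of Brauer's rank-one perturbation [1] (see [11, 12] for short proofs), and the resulting eigenvalue bound is familiar from the Google matrix [7]. Log-eigenvalue distances are implicit in Gu and Li [6]. Our single-site variables come from the Fourier analysis of Kimura's models [3], and first-order variances for K2P go back to [9]. That an estimator is optimal when it is uncorrelated with the estimators of zero is a classical principle [10]. The closest optimization methods in phylogenetics are the least squares weighting of transitions and transversions by Goldstein and Pollock [4, 13], and the use of Fisher's linear discriminant by Damti et al. [2]. Our contribution is the short route from these ideas to (a) and (b).

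Section 2 fixes the models. Section 3 proves (a), and Sections 4 and 5 prove (b). Section 6 compares the proofs with the earlier ones. Appendix A, which the proofs do not use, shows that an auxiliary characterization in [5] needs an additional hypothesis.

## 2 Modelling Site Substitution.

Matrices are written in bold. The all-one column vector is $\mathbb{1}$, and the all-one matrix is $\mathbf J$.

### 2.1 Unified models.

Let $\mathcal M_{\rm univ}$ be the set of invertible row-stochastic $n\times n$ matrices whose entries are all positive, where $n\ge2$. For DNA, $n=4$. The *substitution models* to which [5, Theorem 3.8] applies are subsets of $\mathcal M_{\rm univ}$ that are closed under products.

**Definition 2.1 (Unified set).** *A set $\mathcal M\subseteq\mathcal M_{\rm univ}$ is* unified *by an invertible real or complex matrix $\mathbf U$ if $\mathbf U^{-1}\mathbf P\mathbf U$ is upper triangular for all $\mathbf P\in\mathcal M$. The $t$-th diagonal entry of $\mathbf U^{-1}\mathbf P\mathbf U$ is denoted by $\lambda_t(\mathbf P)$.*

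For real $a$, the power $\mathbf P^a$ is the usual matrix function associated with the principal value of $z^a$. By its definition [8, Section 1.2], it equals $q(\mathbf P)$ for a polynomial $q$ that satisfies $q(\lambda)=\lambda^a$ at every eigenvalue $\lambda$ of $\mathbf P$.

### 2.2 The K2P model.

Order the letters as `A,G,C,T`. For $\alpha,\beta>0$, let $\mathbf R(\alpha,\beta)$ have the entry $\alpha$ at *transitions* (`A`↔`G`, `C`↔`T`), the entry $\beta$ at all other changes (*transversions*), and zero row sums. The K2P model consists of the matrices $\mathbf P(\alpha,\beta)=e^{\mathbf R(\alpha,\beta)}$. They share the eigenvectors $(1,1,-1,-1)$, $(1,-1,0,0)$, $(0,0,1,-1)$ and $\mathbb 1$, so the model is unified. The corresponding eigenvalues are

$$\lambda_1=e^{-4\beta},\qquad \lambda_2=\lambda_3=e^{-2\alpha-2\beta},\qquad\lambda_4=1 .$$

At the two ends of a path with matrix $\mathbf P(\alpha,\beta)$, a site shows no change, a transition or a transversion, with respective probabilities

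$$p_0=\frac{1+\lambda_1+2\lambda_2}{4},\qquad p_1=\frac{1+\lambda_1-2\lambda_2}{4},\qquad p_2=\frac{1-\lambda_1}{2}. \tag{1}$$

All three are positive, since $\lambda_1<1$ and $1+\lambda_1\ge2\sqrt{\lambda_1}>2\lambda_2$.

## 3 Log-Eigenvalue SR functions.

**Definition 3.1 (Additive and SR functions [5]).** *A function $\Delta:\mathcal M\to\mathbb R$ is* additive *if $\Delta(\mathbf S)=a\Delta(\mathbf P)+b\Delta(\mathbf Q)$ whenever $\mathbf P,\mathbf Q,\mathbf S\in\mathcal M$, $a,b\in\mathbb R$ and $\mathbf S=\mathbf P^a\mathbf Q^b$. An additive function that is strictly positive on $\mathcal M$ is an* SR function.

**Theorem 3.2.** *Let $\mathcal M\subseteq\mathcal M_{\rm univ}$ be unified by $\mathbf U$, and let $t_0$ be the position of the last non-zero entry of $W=\mathbf U^{-1}\mathbb 1$. Then $\lambda_{t_0}(\mathbf P)=1$ for all $\mathbf P\in\mathcal M$, and for every $t\neq t_0$,*

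$$\Delta_t(\mathbf P)=-\ln|\lambda_t(\mathbf P)|$$

*is an SR function for $\mathcal M$.*

*Proof. Additivity.* Invertibility gives $\lambda_t(\mathbf P)\ne0$. The diagonals of upper triangular matrices add and multiply entry by entry, and $\mathbf P^a,\mathbf Q^b$ are polynomials in $\mathbf P,\mathbf Q$. Hence $\lambda_t(\mathbf P^a\mathbf Q^b)=\lambda_t(\mathbf P)^a\lambda_t(\mathbf Q)^b$. Now apply $-\ln|\cdot|$.

*Positivity.* Since $\mathbf P\mathbb 1=\mathbb 1$, we have $(\mathbf U^{-1}\mathbf P\mathbf U)W=W$, and row $t_0$ of this equation gives $\lambda_{t_0}(\mathbf P)=1$. Factoring out the fixed line $\mathbb C\mathbb 1$ removes one copy of $1$ from the spectrum. So the $\lambda_t(\mathbf P)$ with $t\ne t_0$ are the eigenvalues of the map induced by $\mathbf P$ on $\mathbb C^n/\mathbb C\mathbb 1$.

Let $\varepsilon>0$ be the least entry of $\mathbf P$. As $\mathbf J$ maps into $\mathbb C\mathbb 1$, the matrix $\mathbf P-\varepsilon\mathbf J$ induces the same map, and therefore has these eigenvalues too. It is non-negative with row sums $1-n\varepsilon$, so it multiplies the maximum norm of any vector by at most $1-n\varepsilon$. Thus $|\lambda_t(\mathbf P)|\le1-n\varepsilon<1$. □

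Theorem 3.8 of [5] is the case where $n=4$ and $\mathcal M$ is closed under products; there $t_0$ is taken to be $4$.

For K2P we obtain $\Delta_1=4\beta$ and $\Delta_2=2\alpha+2\beta$. To optimize over *all* SR functions, we need to know that these two span them.

**Lemma 3.3.** *Every additive function for K2P has the form $c_1\Delta_1+c_2\Delta_2$ with $c_1,c_2\in\mathbb R$.*

*Proof.* Comparing eigenvalues gives $\mathbf P(\alpha,\beta)=\mathbf P(2,1)^{\alpha-\beta}\,\mathbf P(1,1)^{2\beta-\alpha}$. So an additive function is a linear form in $(\alpha,\beta)$, and $\Delta_1,\Delta_2$ span these forms. □

## 4 The Error in Distance Estimation.

Fix a K2P path with parameters $\alpha,\beta>0$, and an SR function $\Delta=c_1\Delta_1+c_2\Delta_2$. The length of the path is

$$d=-c_1\ln\lambda_1-c_2\ln\lambda_2=4\beta c_1+2(\alpha+\beta)c_2>0 .$$

We recall the error criterion of [5]. Let $\widehat p_0,\widehat p_1,\widehat p_2$ be the frequencies of the three outcomes in (1) among $k$ independent sites. The eigenvalues are estimated by

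$$\widehat\lambda_1=\widehat p_0+\widehat p_1-\widehat p_2,\qquad \widehat\lambda_2=\widehat p_0-\widehat p_1,$$

and the length by $\widehat d=-c_1\ln\widehat\lambda_1-c_2\ln\widehat\lambda_2$. The *linearized estimate* and its *normalized mean square error* are defined by

$$\widetilde d=d-\sum_{t=1}^2c_t\Big(\frac{\widehat\lambda_t}{\lambda_t}-1\Big),\qquad \mathsf{NMSE}[\widetilde d]=\frac{\mathsf E[(\widetilde d-d)^2]}{d^2}. \tag{2}$$

Put $u=e^{4\beta}$ and $v=e^{4\alpha}$, so that $1/\lambda_1=u$ and $1/\lambda_2=\sqrt{uv}$. To a single site we attach the random pair

$$(X,Y)=\begin{cases}(u,\ \sqrt{uv})&\text{if it shows no change,}\\ (u,\ -\sqrt{uv})&\text{if it shows a transition,}\\ (-u,\ 0)&\text{if it shows a transversion.}\end{cases}$$

**Lemma 4.1.** *We have $\mathsf{NMSE}[\widetilde d]=\mathsf{VAR}[c_1X+c_2Y]/(kd^2)$, and*

$$\mathsf{VAR}[X]=u^2-1,\qquad \mathsf{COV}[X,Y]=u-1,\qquad 2\,\mathsf{VAR}[Y]=(u+1)v-2. \tag{3}$$

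*Proof.* By (1), $\mathsf E[X]=\mathsf E[Y]=1$. The averages of $X$ and $Y$ over the sites are $\widehat\lambda_1/\lambda_1$ and $\widehat\lambda_2/\lambda_2$. So $d-\widetilde d$ is the average of $k$ independent copies of $c_1(X-1)+c_2(Y-1)$, which gives the first claim. For (3), take expectations in the identities

$$X^2=u^2,\qquad XY=uY,\qquad 2Y^2=v(u+X),$$

which hold at each of the three outcomes. □

## 5 The Optimal SR function for a single path.

**Theorem 5.1.** *For a K2P path with parameters $\alpha,\beta>0$, let $u=e^{4\beta}$, $v=e^{4\alpha}$ and*

$$c_1^*=(u+1)(v-1)\beta-(u-1)\alpha,\qquad c_2^*=(u-1)\big((u-1)\beta+(u+1)\alpha\big).$$

*Both numbers are positive, so $\Delta^*=c_1^*\Delta_1+c_2^*\Delta_2$ is an SR function. The SR functions that minimize $\mathsf{NMSE}[\widetilde d]$ on this path are exactly the positive multiples of $\Delta^*$, that is, those with*

$$\frac{c_1}{c_2}=\frac{\frac{e^{4\beta}+1}{e^{4\beta}-1}(e^{4\alpha}-1)\beta-\alpha}{(e^{4\beta}-1)\beta+(e^{4\beta}+1)\alpha}.$$

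*Proof.* Clearly $c_2^*>0$. From $1-1/u<4\beta$ and $4\alpha<v-1$ we get

$$(u-1)\alpha<4\alpha\beta u<(u+1)(v-1)\beta,$$

so $c_1^*>0$ as well.

Let $Z=c_1^*X+c_2^*Y$ and $N=(\alpha+\beta)X-2\beta Y$. By (3),

$$\begin{aligned}\mathsf{COV}[X,N]&=(\alpha+\beta)(u^2-1)-2\beta(u-1)=c_2^*,\\ \mathsf{COV}[Y,N]&=(\alpha+\beta)(u-1)-\beta\big((u+1)v-2\big)=-c_1^*.\end{aligned}$$

Hence $\mathsf{COV}[Z,N]=0$.

Take any SR function, and write it as $c_1\Delta_1+c_2\Delta_2$ by Lemma 3.3. Positive scaling does not change the NMSE, so we may assume that it gives the path the same length $d=4\beta c_1+2(\alpha+\beta)c_2$ as $\Delta^*$ does. Then $(c_1,c_2)=(c_1^*,c_2^*)+s(\alpha+\beta,-2\beta)$ for some real $s$, and Lemma 4.1 gives

$$kd^2\,\mathsf{NMSE}[\widetilde d]=\mathsf{VAR}[Z+sN]=\mathsf{VAR}[Z]+s^2\,\mathsf{VAR}[N].$$

The variable $N$ takes different values at the first two outcomes, so $\mathsf{VAR}[N]>0$. The minimum is therefore attained exactly at $s=0$. □

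## 6 Discussion.

Theorems 3.2 and 5.1 contain statements (a) and (b). We close by recording what the proofs save and where their scope ends.

- In (a), additivity is immediate from triangular form, and the substance is positivity. For this, [5] uses Perron–Frobenius theory (its Lemma 2.2) and closure under products (its Lemma 3.7). Theorem 3.2 needs neither, and does not use generalized logdet functions. It also reads $t_0$ directly from $\mathbf U$, and holds for any alphabet size.

- In (b), Lemma 4.1 replaces the covariance propagation of [5, Section 4.2], and the two covariances with $N$ replace the calculus of [5, Appendix A]. Competitors with $c_2=0$ or with a negative coefficient need no separate treatment.

- The standard way to avoid calculus in (b) is generalized least squares, or Fisher's discriminant, in the spirit of [2, 4, 13]. One derives the covariance matrix of the linearized log-eigenvalues, shows that it is non-singular, applies its inverse to $(4\beta,2\alpha+2\beta)$, and invokes the Cauchy–Schwarz inequality. The geometry of our proof is the same. The savings are that the covariances come from three pointwise identities, and that the optimal coefficients are themselves covariances with $N$, up to sign, so there is no system to solve.

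- Like [5, Lemma 5.1], Theorem 5.1 concerns the linearized estimate $\widetilde d$ at the true parameters. We make no claim about the exact error of $\widehat d$, or about the adaptive strategies that [5] tests by simulation.

## A Extending Lemma 3.3 beyond K2P.

Lemma 3.6 in the March 2009 version of [5] asserts a general form of our Lemma 3.3. It amounts to saying that in a simultaneously diagonalizable model with positive eigenvalues, every additive function is a linear combination of the $\Delta_t$.

This is true when the model is also closed under positive real powers. The vectors $(\ln\lambda_t(\mathbf P))_t$ determine the matrices, and in that case they form a convex cone $C$ on which $\Delta$ is additive and positively homogeneous. Hence $x-y\mapsto\Delta(x)-\Delta(y)$ is a well-defined linear form on the subspace $C-C$, and it extends to the whole space.

Closure under products alone does not suffice. Let $\mathbf K_1,\mathbf K_2,\mathbf K_3$ be the permutation matrices of the three double transpositions of four letters, and set

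$$\mathbf P(x)=\exp\sum_{i=1}^3x_i(\mathbf K_i-\mathbf I),\qquad x\in\mathbb R^3 .$$

These matrices commute, are symmetric and positive definite, and lie in $\mathcal M_{\rm univ}$ when all $x_i>0$. Their log-eigenvalues are linear in $x$ and determine $x$, and $\mathbf P(x)^a\mathbf P(y)^b=\mathbf P(ax+by)$.

Choose a basis $g_1,g_2,g_3$ of $\mathbb R^3$ consisting of positive vectors, and let $g_4=\pi g_1+\pi^2g_2+\pi^3g_3$. The kernel of $\mathbf G=(g_1\ g_2\ g_3\ g_4)$ is spanned by $r=(\pi,\pi^2,\pi^3,-1)$. As $\pi$ is transcendental, no non-zero integer vector is parallel or orthogonal to $r$. So on the product-closed model

$$\mathcal M=\{\mathbf P(\mathbf Gm):m\in\mathbb Z_{\ge0}^4,\ m\ne0\},$$

the function $\Delta(\mathbf P(\mathbf Gm))=m_1+m_2+m_3+m_4$ is well defined and positive.

Suppose that $\mathbf P(\mathbf Gm'')=\mathbf P(\mathbf Gm)^a\mathbf P(\mathbf Gm')^b$. Then $m''-am-bm'=sr$ for some real $s$. Some non-zero integer vector is orthogonal to all of $m,m',m''$, and taking the inner product with it gives $s=0$. Thus $\Delta$ is an SR function.

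However, $\Delta$ equals $1$ at all four matrices $\mathbf P(g_i)$, while a linear form in $x$ that equals $1$ at $g_1,g_2,g_3$ equals $\pi+\pi^2+\pi^3$ at $g_4$. So $\Delta$ is not a linear combination of the $\Delta_t$. Statements (a) and (b) are unaffected by this example.
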